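# How much history does multicriterion routing in stochastic time-dependent networks need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A time-adaptive strategy uses one label per node and time, while a history-adaptive strategy may use exponentially many. We ask how many labels are needed to match every history-adaptive strategy within a factor $1+\varepsilon$ in each of $r$ criteria. The horizon is finite, the criteria are expectations of nonnegative additive costs, and strategies do not randomize. We prove that $(r\log(2/\varepsilon))^{O(1)}\varepsilon^{-2/5}$ labels per node and time suffice in every network. No exponent below $2/5$ is valid for all fixed $r$, and $O(\log\log(1/\varepsilon))$ criteria are enough to attain the bound up to logarithmic factors. For two and three criteria we prove lower bounds of order $\varepsilon^{-1/4}$ and $\varepsilon^{-1/3}$.

**Keywords:** Multiple objective programming, stochastic time-dependent networks, history-adaptive strategies, bounded memory, subset sums.

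## 1 Introduction

In a *stochastic time-dependent* (STD) network, the travel time of an arc is random and its distribution depends on the departure time. Since the work of Hall [7], routes in such networks have been described by *time-adaptive strategies* (TAS), which choose the next arc from the current node and time. For several criteria, Opasanon and Miller-Hooks [12] use *history-adaptive strategies* (HAS), whose choices may depend on the whole trip so far.

Pretolani, Nielsen, Andersen and Ehrgott [14] compare the two models. They show that both give the same extreme points, that a HAS can nevertheless dominate an efficient TAS, and that storing one HAS can take exponentially many labels. They suggest $\varepsilon$-approximation as a direction for research. This leads to the question of how many labels are needed to obtain all the benefit of history, up to a relative error $\varepsilon$.

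The closest work concerns Markov decision processes. Delgrange, Katoen, Quatmann and Randour [4] compute deterministic strategies with a prescribed memory bound, and note that exact optimality can require arbitrarily large memory. McMahan [11] gives a fully polynomial approximation scheme for one objective and one constraint. His strategies remember a rounded target value, from a set that grows with the horizon and the number of states. Randomization changes the problem: mixtures of $r+1$ deterministic strategies give every attainable vector (Main and Randour [10]), and in atomless models no memory is needed (Feinberg and Piunovskiy [6]).

We show that about $\varepsilon^{-2/5}$ labels per node and time suffice, whatever the size, horizon and numerical data of the network. We also show that $2/5$ is the smallest exponent that works for every fixed number of criteria. A weaker network-independent bound follows from a standard separation of heavy and light histories (Lemma 4). The main work is to get below $1/\varepsilon$. This requires merging histories whose probabilities are much larger than the permitted error, so the errors must cancel almost exactly.

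Several tools come from elsewhere. The pigeonhole exchange argument is that of Eisenbrand and Shmonin [5] for integer cones. Kuhlmann, Oertel and Weismantel [9] study approximation by sparse integer combinations; in our problem the coefficients must be sums of prescribed, unequal probabilities. We use the Shapley–Folkman lemma [15], a lattice theorem of Håstad [8], and dissociated sets as in Tao and Vu [16]. Rounding a fractional solution and then correcting it from a reserve is a known technique for subset sums; see Conlon, Fox and Pham [3] and Chen, Mao and Zhang [2]. Our lower bound uses a sum of squares in the spirit of Behrend [1].

Section 2 gives the model and the results. Section 3 treats a single node, and Section 4 passes to the whole network. Section 5 lists conclusions and open questions. Appendix A proves the cancellation lemma used in Section 3, and Appendix B proves the lower bounds.

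## 2 STD networks, diagrams, and width

We consider a finite network with origin $o$, destination $d\ne o$, a finite horizon and positive integer travel times. The traveller leaves $o$ at time $0$ and never waits. Travel times are independent, as in [14].

We use the time-expanded hypergraph of Pretolani [13]. From now on a *node* is a pair consisting of a location and a time. A *hyperarc* $e$ leaving a node has a probability distribution $p_e$ on later nodes and a cost vector $c(e)\in\mathbb R^r_+$, where $r\ge2$. The first coordinate of $c(e)$ is its expected travel time.

A HAS chooses a hyperarc after each history, and must reach $d$ within the horizon with probability one. A TAS is a HAS whose choice depends only on the current node. The *label* $\lambda(S)$ of a strategy $S$ is its expected total cost. Vector inequalities are coordinatewise, $|\cdot|$ is the maximum norm, and $\log$ has base 2.

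Strategies are stored as linked labels, as in [12, 14]. A *diagram* is a finite set of *records*, one of which is the root at $(o,0)$. Each record $x$ lies at a node $v(x)$. Unless this is a destination node, $x$ specifies a hyperarc $e$, and for each possible arrival node $v'$ it points to a record $x_{v'}$ at $v'$. Its label is
$$y(x)=c(e)+\sum_{v'}p_e(v')\,y(x_{v'}),$$
with $y(x)=0$ at the destination. Let $P(x)$ be the probability that the traveller visits $x$. Redirecting all pointers from $x$ to another record $x'$ at the same node changes the root label by
$$P(x)\,\bigl(y(x')-y(x)\bigr).\tag{1}$$

The *width* of a diagram is the largest number of records at one node. Width $m$ describes a traveller who knows the location and time and has $m$ memory states. Width one is time-adaptive route choice.

Let $M_r(\varepsilon)$ be the least $m$ with the following property: for every network with $r$ criteria and every HAS $S$, some diagram $S'$ of width at most $m$ satisfies $\lambda(S')\le(1+\varepsilon)\lambda(S)$. Throughout, $0<\varepsilon\le1/2$.

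**Theorem 1** *There is an absolute constant $C$ such that, for all $r\ge2$,*
$$M_r(\varepsilon)\le \bigl(r\log(2/\varepsilon)\bigr)^{C}\,\varepsilon^{-2/5}.$$

**Theorem 2** *(a) For each $r\ge2$ there is $c_r>0$ such that $M_r(\varepsilon)\ge c_r\,\varepsilon^{-\theta_r}$, where*
$$\theta_r=\frac{2Q_r-1}{5Q_r-1},\qquad Q_r=\max\{r-1,\;2^{\lfloor r/2\rfloor-1}\}.$$
*In particular $\theta_2=1/4$, $\theta_3=1/3$, and $\theta_r\to2/5$.*

*(b) There is an absolute constant $C$ such that, if $r\ge2\log\log(2/\varepsilon)+4$, then*
$$M_r(\varepsilon)\ge\bigl(\log(2/\varepsilon)\bigr)^{-C}\varepsilon^{-2/5}.$$

The two theorems give the following.

**Corollary 1** *The least $\theta$ such that $M_r(\varepsilon)\le\varepsilon^{-\theta-o(1)}$ as $\varepsilon\to0$, for every fixed $r$, is $\theta=2/5$.*

The next example isolates the difficulty.

**Example 1** Take $s\ge2$, weights $w_1,\dots,w_s>0$ and vectors $y_1,\dots,y_s\in[0,1]^{r-1}$. Let $\bar y_j$ be the average of the coordinates of $y_j$. The network has the following arcs.

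- Arc $(o,a)$ takes time $i\in\{1,\dots,s\}$ with probability proportional to $w_i$.
- Arc $(a,b)$, entered at time $i$, takes time $s+1-i$.
- For each $j$, arc $(b,c_j)$ takes time 1 and has costs $y_j$ in criteria $2,\dots,r$.
- Arc $(c_j,d)$ takes time 1 with probability $\bar y_j$, and time $s+1$ otherwise.

All other costs in criteria $2,\dots,r$ are zero. The only decision is made at $b$, always at time $s+1$. A HAS is therefore a map $f$ sending history $i$ to successor $c_{f(i)}$, and it needs width at least the size of the image of $f$. Its costs are
$$Y_f=\frac{\sum_i w_i\,y_{f(i)}}{\sum_i w_i},$$
and its expected travel time is $2s+3-s\bar Y_f$. All labels lie on a hyperplane with positive normal, so all are efficient and supported. To approximate the identity map with small width, we must shrink its image while keeping $\sum_iw_i(y_{f(i)}-y_i)$ near zero. □

We shall repeatedly use the following form of the Shapley–Folkman lemma.

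**Lemma 1** *Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^N$, each with finitely many values. Suppose that any two values of the same $X_g$ differ by at most $\rho_k$ in coordinate $k$. One can choose a value of each $X_g$ so that, for every $k$, their sum differs from $\sum_g\mathbb EX_g$ by at most $N\rho_k$ in coordinate $k$.*

**Proof** The probabilities solve $n+N$ linear equations, which fix the total mass of each distribution and the sum of the means. A basic nonnegative solution has at most $n+N$ positive entries. Hence all but at most $N$ of its distributions are concentrated on one value. Choose arbitrary values for the others. ■

## 3 Merging labels at one node

Consider $s$ *items*, where item $i$ has a weight $w_i\in[1,2]$ and a vector $y_i\in[0,1]^r$. A *move* $i\to j$, with $i\ne j$, gives item $i$ the vector of item $j$. Moves are *disjoint* if no item occurs in two of them.

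**Theorem 3** *There is an absolute constant $C$ such that, for all $r,s\ge2$, there are at least $s/4$ disjoint moves with*
$$\Bigl|\sum_{i\to j}w_i(y_j-y_i)\Bigr|\le(r\log s)^C\,s^{-3/2}.$$

In this section and in Appendix A we put
$$\Lambda=r\log s,\qquad H=s^{3/2},\qquad \ell=\lceil8\ln s\rceil,\qquad K=s/\Lambda^{C_1},$$
where the absolute constant $C_1$ is fixed in Appendix A. The notation $\tilde O$ hides a factor $\Lambda^{O(1)}$ with an absolute exponent. We assume $s\ge\Lambda^{C_0}$, where the absolute constant $C_0$ is chosen last and is sufficiently large. This loses nothing, since Theorem 3 is trivial for $s<2\Lambda^{C_0}$ once $C$ is large enough.

For real $x$, let $\langle x\rangle\in(-1/2,1/2]$ be its residue modulo 1, and let $\|x\|=|\langle x\rangle|$.

A *group* is a set of between 2 and $\ell$ items with *model weights* $\mu_i\in[1/2,2]$. It is *rigid* if the following holds for every real $u$ with $|u|\le H$: whenever $\|u\mu_i\|\le1/K$ for all its items, the ratio $\langle u\mu_i\rangle/\mu_i$ is the same for all its items. For instance, two items with equal model weights form a rigid group.

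**Lemma 2** *Given at least $s/(8\ell)$ disjoint rigid groups, there are at least $K$ disjoint moves, each inside a group, with $|\sum_{i\to j}\mu_i(y_j-y_i)|=\tilde O(s^{-3/2})$.*

The proof is in Appendix A. Rigid groups are found by sampling.

**Lemma 3** *Let $A$ be a set of at least two items with model weights, and put $A_u=\{i\in A:\|u\mu_i\|\le1/K\}$. Call $u\in[-H,H]$ bad if $\langle u\mu_i\rangle/\mu_i$ is not constant on $A_u$. If $|A_u|\le\frac23|A|$ for every bad $u$, then $A$ contains a rigid group.*

**Proof** As $u$ runs through $[-H,H]$, each item enters or leaves $A_u$ only $O(H)$ times. So there are at most $s^3$ different sets $A_u$. Draw $\ell$ items of $A$ independently and uniformly. Since $s^3(2/3)^\ell<1$, some sample is contained in no $A_u$ with $u$ bad. This sample, with a second item added if necessary, is rigid. ■

**Proof of Theorem 3** It suffices to find $s/\Lambda^{O(1)}$ disjoint moves with error $\tilde O(s^{-3/2})$. We can then repeat on the unused items while at least $s/2$ of them remain, which takes $\tilde O(1)$ rounds.

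Call $t\in[1/4,H]$ a *frequency* if the set $U=\{i:\|tw_i\|\le1/K\}$ has at least $s/2$ items.

*Case 1: there is no frequency.* Take $\mu_i=w_i$. If $|u|<1/4$ then $\langle uw_i\rangle=uw_i$, so $u$ is not bad. Thus every bad $u$ has $|A_u|<s/2$, and Lemma 3 applies to every set $A$ of at least $3s/4$ items. We extract at least $s/(4\ell)$ disjoint rigid groups and apply Lemma 2.

*Case 2: there is a frequency $t\ge\sqrt s$.* For $i\in U$ let $a_i$ be the integer nearest to $tw_i$. Then
$$t/2\le a_i\le3t,\qquad |w_i/a_i-1/t|\le 2/(Kt^2).$$
Put $b=\lceil18t/K\rceil+2$. Sort $U$ by $w_i/a_i$ and cut it into blocks of $2b$ consecutive items, discarding a remainder of fewer than $2b\le s/4$ items. In each block let $\omega$ be the least value of $w_i/a_i$, and set $\mu_i=\omega a_i$. These model weights lie in $[1/2,2]$. The ranges of $w_i/a_i$ in the blocks have total length at most $4/(Kt^2)$, so
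$$\sum_i|w_i-\mu_i|\le2b\cdot3t\cdot\frac4{Kt^2}=O\Bigl(\frac1{K^2}+\frac1{Kt}\Bigr)=\tilde O(s^{-3/2}).\tag{2}$$

We claim that any set $A$ of at least $b$ items of one block contains a rigid group. This is clear if two of its integers $a_i$ coincide, so suppose they are distinct. Let $u$ be bad, and for $i\in A_u$ let $n_i$ be the integer nearest to $u\omega a_i$.

The origin and the points $(a_i,n_i)$ are $|A_u|+1$ distinct integer points. They are not collinear, since otherwise $\langle u\mu_i\rangle/\mu_i=u-n_i/(\omega a_i)$ would be constant. By Pick's theorem their convex hull has area at least $(|A_u|-1)/2$. It lies in the parallelogram
$$\{(a,n):0\le a\le3t,\ |u\omega a-n|\le1/K\},$$
whose area is $6t/K$. Hence $|A_u|\le12t/K+1\le2b/3$, and Lemma 3 proves the claim.

Disjoint rigid groups therefore cover at least half of each block, which gives at least $s/(8\ell)$ groups. Lemma 2 and (2) finish this case.

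*Case 3: there is a frequency $t<\sqrt s$.* The weights in $U$ lie in at most $t+2\le2\sqrt s$ disjoint intervals of length $2/(Kt)$. Their total length is at most $18/K$.

For a pair $e=(i,j)$ with $w_i\le w_j$, write $g_e=w_j-w_i$ for its *gap*, and put $\Delta_e=y_j-y_i$. We first find a set $E$ of disjoint pairs with
$$|E|=\Omega(s/\log s),\qquad \max_{e\in E}g_e\le s^{-3/2},\qquad\Bigl|\sum_{e\in E}g_e\Delta_e\Bigr|=\tilde O(s^{-3/2}).\tag{3}$$

Sort $U$ by weight and pair off consecutive items. At most $2\sqrt s$ pairs meet two intervals, and the other gaps sum to at most $18/K$. Thus at least $s/6$ pairs have gap at most $360/(Ks)$. If half of these have gap at most $s^{-5/2}$, they satisfy (3).

Otherwise there is a positive $\gamma\le360/(Ks)=\tilde O(s^{-2})$ such that $\Omega(s/\log s)$ pairs have gap in $[\gamma,2\gamma)$. Keep every second one of these pairs, and list the kept items in order as $i_1,\dots,i_{2n}$. Here $n=\Omega(s/\log s)$. Call $(i_k,i_{k+1})$ the $k$th *link*. Odd links have gap in $[\gamma,2\gamma)$. Even links have gap at least $\gamma$, since each spans a discarded pair.

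Delete the links with gap greater than $s^{-3/2}$. All of them are even, and their number is at most $2\sqrt s+18s^{3/2}/K=\tilde O(\sqrt s)$. Delete $O(\sqrt s)$ more even links, so that the remaining links form $\tilde O(\sqrt s)$ disjoint paths of at most $\sqrt s$ links each. On each path the sum of the $\Delta_e$ telescopes and has norm at most 1.

On each path choose either all odd or all even links, with probability $1/2$ each. Apply Lemma 1 to the sum of the chosen $\Delta_e$ together with the number of chosen odd links. We obtain a set $F$ of disjoint links that contains at least $n/2-\tilde O(\sqrt s)$ odd links and satisfies $|\sum_F\Delta_e|=\tilde O(\sqrt s)$.

Next choose each $e\in F$ with probability $\gamma/g_e$, and apply Lemma 1 to the vectors $(g_e\Delta_e,1)$. We obtain $E\subseteq F$ with $|E|\ge n/4-\tilde O(\sqrt s)$ and
$$\Bigl|\sum_Eg_e\Delta_e\Bigr|\le\gamma\Bigl|\sum_F\Delta_e\Bigr|+(r+1)s^{-3/2}=\tilde O(s^{-3/2}).$$
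This proves (3).

It remains to orient the pairs. Put $m_e=(w_i+w_j)/2$. The two moves on $e$ contribute
$$\pm\, m_e\Delta_e-\tfrac12g_e\Delta_e .$$
All subset sums of the vectors $m_e\Delta_e$ lie in $[-2s,2s]^r$. Cut this box into cubes of side $s^{-3}$. For a suitable $D'=O(r\log s)$, any $D'$ pairs have two different subsets whose sums lie in one cube. So some nonempty set of these pairs has signs with $|\sum\pm m_e\Delta_e|\le s^{-3}$.

Orient this set accordingly, remove it, and repeat. Discard the fewer than $D'$ pairs left at the end. By (3), the total error is at most $s^{-2}+D's^{-3/2}+\tilde O(s^{-3/2})$. ■

## 4 From one node to the whole network

We now prove Theorem 1. The issue is that errors made at successive nodes must not add up with the horizon.

Fix a HAS $S$, and delete all nodes and hyperarcs that it uses with probability zero. Every choice of remaining hyperarcs leads to the destination. A criterion that is zero for $S$ is now zero for all strategies, and we scale every other criterion to have value 1 for $S$. It is then enough to find a diagram with label at most $\lambda(S)+\varepsilon\mathbf 1$.

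For every $\xi\in\mathbb R^r$, backward induction gives a TAS that minimizes $\xi\cdot y$ at all nodes simultaneously, among all history-adaptive continuations (compare [14, Lemma 2]). Let $T_0$ be this TAS for $\xi=\mathbf 1$, and let $V(v)$ be its value at $v$. Thus $|y|_1\ge V(v)$ for every label $y$ at $v$.

Define the *weight* of a record as $W(x)=P(x)|y(x)|_1$, and put
$$R=16r/\varepsilon,\qquad\delta=\varepsilon/(8rR),\qquad L=r/\delta .$$

**Lemma 4** *There is a diagram with label at most $\lambda(S)+\frac\varepsilon2\mathbf 1$ that consists of $r+2$ time-adaptive strategies $T_0,\dots,T_{r+1}$ and a possibly empty tree of further records, starting at the root. Tree records point only to their children or to records of the $T_k$. The tree has at most $L$ leaves, and each tree record $x$ satisfies*
$$0<V(v(x))\le|y(x)|_1<R\,V(v(x)).\tag{4}$$

**Proof** Represent $S$ by its tree of histories. The root has weight at most $r$, and the weight of a record is at least the sum of the weights of its children. So the records of weight at least $\delta$ form a subtree with at most $L$ leaves. Let $\mathcal F$ be the set of records outside this subtree whose parents are in it.

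Write $y_T(v)$ for the label of a TAS $T$ at $v$. By the backward induction remark, no hyperplane separates $\sum_{\mathcal F}P(x)y(x)$ from the vectors $\sum_{\mathcal F}P(x)y_T(v(x))$. Carathéodory's theorem gives $T_1,\dots,T_{r+1}$ and probabilities $\alpha_k$ with
$$\sum_{x\in\mathcal F}P(x)y(x)=\sum_k\alpha_k\sum_{x\in\mathcal F}P(x)\,y_{T_k}(v(x)).$$

At each $x\in\mathcal F$, continue with $T_k$ with probability $\alpha_k$, but use $T_0$ instead if $|y_{T_k}(v(x))|_1>RV(v(x))$. A substitute label has 1-norm at most $1/R$ times that of the label it replaces. The substitutions therefore raise each expected criterion by at most $r/R=\varepsilon/16$.

Since $P(x)V(v(x))\le W(x)<\delta$, every possible contribution of $x$ now has entries in $[0,R\delta]$. Lemma 1 makes the choices deterministic, with a further error of at most $rR\delta=\varepsilon/8$.

Finally, replace by $T_0$ each tree record with $|y(x)|_1\ge RV(v(x))$ that has no ancestor with this property, and delete its descendants. These records have total weight at most $2r$, so the error is at most $2r/R=\varepsilon/8$. This step increases neither the 1-norm of any label nor the number of leaves. Hence the remaining tree satisfies (4). ■

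**Proof of Theorem 1** Start from Lemma 4, and assume that the tree is nonempty. Let $n(x)$ be the number of leaves of this initial tree at or below $x$. Put
$$\eta=\frac{\varepsilon}{4L},\qquad A=\ln\frac{8rL}{\eta},\qquad\kappa=(r\log s)^Cs^{-5/2},$$
with $C$ as in Theorem 3. Choose $s=(r\log(2/\varepsilon))^{O(1)}\varepsilon^{-2/5}$ large enough that
$$\kappa\le\varepsilon/(100rA).\tag{5}$$

*The procedure.* Process the nodes in order of time. Divide the tree records at the current node into *classes* by rounding $P(x)$, $|y(x)|_1$ and $n(x)$ down to integer powers of $1.1$. Apply the following operations until neither is possible, recomputing the classes each time.

- *Drop.* If $W(x)<\eta$, redirect the pointers from $x$ to the record of $T_0$. Delete $x$ and its descendants in the tree.
- *Merge.* If no drop is possible, take $s$ records of one class, with rounded values $P_0,Y_0,n_0$. Apply Theorem 3 to the weights $P(x)/P_0$ and the vectors $y(x)/(1.1Y_0)$. For each move $x\to x'$, redirect the pointers from $x$ to $x'$. Delete $x$ and its descendants in the tree.

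By (1), a drop raises each criterion by at most $\eta$. Each drop deletes a leaf of the initial tree, so all drops together cost at most $\varepsilon/4$. With $W_0=P_0Y_0$, a merge changes each criterion by at most
$$1.1\,\kappa sW_0.\tag{6}$$

*The total error.* We show by induction on the operations that the merges cost at most $\varepsilon/4$ in total. As long as this holds, the root label is at most $\lambda(S)+\varepsilon\mathbf1$. The weights at any one node then sum to at most $2r$.

Call a surviving tree record *active* if its node is not yet finished and it is either the root or the child of a record at a finished node. All tree records at the current node are active. Operations there leave the probabilities and labels of active records at other nodes unchanged. Consider the potential
$$\Phi=\sum_{x\text{ active}}W(x)\ln\frac{6r\,n(x)}{W(x)} .$$
Each term is positive and increasing in $W(x)$ on $(0,2r]$. So initially $\Phi\le2rA$, and a drop decreases $\Phi$.

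When a node is finished, each active record $x$ there is replaced by its children in the tree. Their weights sum to at most $W(x)$, and their leaf counts sum to at most $n(x)$. By the log-sum inequality, $\Phi$ does not increase.

Now consider a merge. Let $\Sigma$ and $\Sigma'$ be the total weight of the records involved in its moves, before and after the operation. Then $\Sigma\ge sW_0/2$. The difference $\Sigma'-\Sigma$ is the sum of the changes in the $r$ criteria, so $|\Sigma'-\Sigma|\le1.1r\kappa sW_0$.

Put $a=\ln(6rn_0/W_0)$. Since $\eta/1.21\le W_0\le2r$, we have $1\le a\le A$. Before the merge, each logarithm concerned is at least $a-2\ln1.1$. Afterwards each receiving record has weight at least $2W_0$, so its logarithm is at most $a+\ln1.1-\ln2$. By (5), $\Phi$ decreases by at least
$$(\ln2-3\ln1.1)\,\Sigma-A\,|\Sigma'-\Sigma|\ \ge\ 0.2\,sW_0-1.1\,r\kappa A\,sW_0\ \ge\ 0.1\,sW_0.$$
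Also $\Sigma'\le2\Sigma\le4r$, so $\Phi$ remains nonnegative.

By (6), the error of a merge is at most $11\kappa$ times the decrease of $\Phi$. All merges so far, including this one, therefore cost at most $22\kappa rA\le\varepsilon/4$. This completes the induction.

*The width.* When a node is finished, each class there has fewer than $s$ records. By (4) and the bounds $\eta\le W(x)\le2r$ and $1\le n(x)\le L$, there are $O(\log^3(r/\varepsilon))$ classes. Later operations add no records. The final width is at most $r+2+O(s\log^3(r/\varepsilon))$. ■

The proof uses only acyclicity and nonnegative costs. Theorem 1 thus also holds for deterministic policies in any finite, finite-horizon Markov decision process with $r$ nonnegative costs, when the current time is available to the policy.

## 5 Final remarks

We have measured the distance between time-adaptive and history-adaptive route choice by the number of labels per node and time. For expected nonnegative additive criteria over a finite horizon:

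- $\frac25\log(1/\varepsilon)+O(\log r+\log\log(2/\varepsilon))$ bits about the past suffice to match any HAS within a factor $1+\varepsilon$;
- for fixed $r$ and $\varepsilon$, the approximating strategy has size linear in that of the time-expanded hypergraph, in contrast with the exponential size in [14, Theorem 6];
- the coefficient $2/5$ cannot be lowered for all fixed $r$, even for supported strategies in networks with a single decision node.

We have not determined the exponent for any individual $r$. For two criteria it lies between $1/4$ and $2/5$. Section 4 shows that an improvement of Theorem 3 for a given $r$ would carry over to all networks. Theorem 1 is an existence result, and we make no claim about the time needed to compute the diagrams.

## References

[1] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

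[2] L. Chen, Y. Mao, and G. Zhang. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026.

[3] D. Conlon, J. Fox, and H.T. Pham. Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416, 2023.

[4] F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020. arXiv:1910.11024.

[5] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[6] E.A. Feinberg and A.B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

[7] R.W. Hall. The fastest path through a network with random time-dependent travel times. *Transportation Science*, 20:182–188, 1986.

[8] J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, 8:75–81, 1988.

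[9] S. Kuhlmann, T. Oertel, and R. Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.

[10] J.C.A. Main and M. Randour. Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296, 2025.

[11] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

[12] S. Opasanon and E. Miller-Hooks. Multicriteria adaptive paths in stochastic, time-varying networks. *European Journal of Operational Research*, 173:72–91, 2006.

[13] D. Pretolani. A directed hypergraph model for random time-dependent shortest paths. *European Journal of Operational Research*, 123:315–324, 2000.

[14] D. Pretolani, L.R. Nielsen, K.A. Andersen, and M. Ehrgott. Time-adaptive versus history-adaptive strategies for multicriterion routing in stochastic time-dependent networks. Working Paper L-2008-05, Aarhus School of Business, 2008.

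[15] R.M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37:25–38, 1969.

[16] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169:595–632, 2009.

## Appendix A: cancellation in rigid groups

Håstad [8] proves the following. If $\Gamma\subset\mathbb R^N$ is a lattice of full rank and $p\notin\Gamma$, then some nonzero vector $\zeta$ of the dual lattice satisfies
$$\frac{\|\zeta\cdot p\|}{|\zeta|_2}\ge\frac{\operatorname{dist}(p,\Gamma)}{6N^2+1},$$
where the distance is Euclidean. We need a standard consequence.

**Lemma 5** *Let $z_1,\dots,z_m,x\in\mathbb R^r$, let $K',H'>0$, and put $N=m+r$. Suppose that $\|\xi\cdot x\|\le1/4$ whenever $|\xi|_2\le H'$ and $\|\xi\cdot z_a\|\le1/K'$ for all $a$. Then there are integers $k_a$ with $|k_a|\le4N^2K'$ and $|x+\sum_ak_az_a|\le4N^2/H'$.*

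**Proof** Let $\Gamma\subset\mathbb R^m\times\mathbb R^r$ have the basis $(e_a/K',H'z_a)$ for $a\le m$ and $(0,Te_k)$ for $k\le r$, where $T$ is large. Put $p=(0,-H'x)$.

Suppose that $\operatorname{dist}(p,\Gamma)>4N^2$. Håstad's theorem gives a dual vector with $\beta:=\|\zeta\cdot p\|>|\zeta|_2/2$. Its multiple $\zeta'=\lfloor1/(2\beta)\rfloor\zeta$ has $|\zeta'|_2<1$ and $\|\zeta'\cdot p\|>1/4$. Write $\zeta'=(\alpha,\xi/H')$. Then $|\xi|_2\le H'$, and each $\alpha_a/K'+\xi\cdot z_a$ is an integer. This contradicts the hypothesis.

So some lattice point is within $4N^2$ of $p$. Its first $m$ coefficients satisfy $|k_a|\le4N^2K'$. For $T$ large enough its other coefficients must vanish, and the claim follows. ■

**Proof of Lemma 2** The plan is to select moves whose sum satisfies the hypothesis of Lemma 5, while keeping a reserve that can carry out the correction.

Keep at least $s/(8\ell^2)$ groups of one common size, and number the moves in each group $a=1,\dots,q$, where $q\le\ell^2$. If move $a$ of group $g$ is $i\to j$, put
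$$z_{g,a}=\mu_i(y_j-y_i),\qquad p_{g,a}=\frac1{4q\mu_i}\in\Bigl[\frac1{8q},\frac1{2q}\Bigr].$$
Option $0$ is to stay idle. It has $z_{g,0}=0$ and the remaining probability $p_{g,0}\ge1/2$.

*Step 1: residues have mean zero.* For every group $g$ and every $\xi$ with $|\xi|_1\le H$,
$$\|\xi\cdot z_{g,a}\|\le\tfrac1{2K}\ \text{ for all }a\quad\Longrightarrow\quad\sum_ap_{g,a}\langle\xi\cdot z_{g,a}\rangle=0.\tag{7}$$
To see this, fix items $j,k$ of $g$ and put $u=\xi\cdot(y_k-y_j)$, so that $|u|\le H$. For each item $i$ of $g$,
$$u\mu_i=\xi\cdot\mu_i(y_k-y_i)-\xi\cdot\mu_i(y_j-y_i),$$
and hence $\|u\mu_i\|\le1/K$. Rigidity gives $\langle u\mu_j\rangle/\mu_j=\langle u\mu_k\rangle/\mu_k$. The terms of $j\to k$ and $k\to j$ in (7) therefore cancel.

*Step 2: a core of groups that express one another.* Form $Z_g\in\mathbb Z^{rq+1}$ by rounding $s^5(z_{g,1},\dots,z_{g,q})$ to the nearest integers and appending a coordinate 1. Put $D=\lfloor7(rq+1)\log s\rfloor+1$. Subset sums of the $Z_g$ take at most $s^{7(rq+1)}<2^D$ values. So any $D$ groups satisfy a *relation*, meaning a nontrivial vanishing combination of their vectors $Z_g$ with coefficients $0,\pm1$.

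An *expansion* of $g$ is an identity
$$Z_g=\sum_{h\in X^+}Z_h-\sum_{h\in X^-}Z_h,$$
where $X^+$ and $X^-$ are disjoint, do not contain $g$, and have at most $D$ members in total. The last coordinate shows that $X^+\ne\emptyset$. Set
$$K'=4DK,\quad J_0=4(Dq+r)^2K',\quad J=\lceil16q(J_0+K+3Dq)\rceil,\quad J_1=qD^2J.$$
The ratio $J_1/K$ is bounded by a power of $\Lambda$ that does not depend on $C_1$. We fix $C_1$ so large that $s/(8\ell^2)\ge D(J_1D+1)$.

We claim that there is a nonempty set $I$ of groups in which every member has $J_1$ pairwise disjoint expansions inside $I$.

Suppose not. Then we can remove all groups one at a time, so that each group $g$ has fewer than $J_1$ disjoint expansions among the groups removed later. The union $F_g$ of a maximal disjoint family has at most $J_1D$ members, and it meets every expansion of $g$ by later groups.

Go through the groups in order of removal. Select each group $g$ that has not been discarded, and discard $F_g$. At least $D$ groups are selected, and $D$ of them satisfy a relation. The earliest group $g$ in this relation has an expansion by later selected groups. This expansion avoids $F_g$, a contradiction.

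Groups outside $I$ stay idle from now on. Let $B\subseteq I$ be maximal among the sets satisfying no relation. Then $1\le|B|<D$, and for each $g\in I$ we can fix coefficients $c_{g,b}\in\{0,\pm1\}$ with $Z_g=\sum_{b\in B}c_{g,b}Z_b$. Define the *signature* of an option by
$$\sigma(g,a)=\sum_{b\in B}c_{g,b}\,e_{(b,a)}\in\mathbb R^{B\times\{1,\dots,q\}},\qquad\sigma(g,0)=0.$$

*Step 3: a selection with a reserve.* For each $b\in B$ and $a\in\{1,\dots,q\}$, choose $J$ expansions of $b$ inside $I$, with all chosen expansions pairwise disjoint. This can be done greedily. At every stage the earlier choices cover fewer than $J_1$ groups, so they miss one of the $J_1$ disjoint expansions of $b$.

Call these expansions *switches of type $(b,a)$*. When a switch is *on*, the groups in $X^+$ make move $a$ and those in $X^-$ are idle. When it is *off*, the roles are exchanged. Turning it from off to on adds $z_{b,a}$ to the sum of the selected moves, up to an error of at most $Ds^{-5}$.

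Put $\pi=1/(16q)$. Let each switch of type $(b,a)$ be on with probability $\pi$ and off with probability $\pi$. Otherwise let each of its groups $g$ independently choose option $a'$ with probability
$$\frac{p_{g,a'}-\pi\,\mathbf 1[a'\in\{0,a\}]}{1-2\pi}.$$
The other groups $g$ of $I$ choose according to $p_g$. Every group $g\in I$ now has marginal distribution $p_g$.

Apply Lemma 1, with one random vector for each switch and for each remaining group of $I$. The coordinates are the signature and the numbers of on and off switches of each type, so there are at most $3Dq$ of them. We obtain a selection with two properties:

- its total signature differs from $\sum_{g\in I}\sum_ap_{g,a}\sigma(g,a)$ by at most $6D^2q$ in each coordinate;
- for each type, at least $\pi J-3Dq\ge J_0+K$ switches are on, and at least $J_0+K$ are off.

Let $x$ be the sum of the selected vectors $z_{g,a}$.

*Step 4: the correction.* Suppose that $|\xi|_2\le H/r$ and that $\|\xi\cdot z_{b,a}\|\le1/K'$ for all types $(b,a)$. Define a linear form by $\varphi(e_{(b,a)})=\langle\xi\cdot z_{b,a}\rangle$.

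For $g\in I$, the number $\xi\cdot z_{g,a}$ is congruent modulo 1 to $\varphi(\sigma(g,a))$, up to an error of at most $HDs^{-5}\le s^{-2}$. Moreover $|\varphi(\sigma(g,a))|\le D/K'=1/(4K)$. So (7) applies, and it gives
$$\Bigl|\sum_ap_{g,a}\,\varphi(\sigma(g,a))\Bigr|\le s^{-2}.$$
By the first property of the selection,
$$\|\xi\cdot x\|\le\frac{6D^2q\cdot Dq}{K'}+\frac2s\le\frac14 .$$

Lemma 5 now gives integers $k_{b,a}$ with $|k_{b,a}|\le J_0$ and
$$\Bigl|x+\sum_{b,a}k_{b,a}z_{b,a}\Bigr|\le\frac{4(Dq+r)^2r}{H}=\tilde O(s^{-3/2}).$$
Flip $|k_{b,a}|$ switches of each type in the required direction. This adds a further error of at most $Ds^{-4}$. At least $K$ switches remain on, and each of them contains a group that makes a move. Every group makes at most one move, so the moves are disjoint. ■

## Appendix B: networks that require large width

We choose the data in Example 1. The construction rests on the approximation
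$$(1-2\delta a)\bigl((a'+\delta a'^2)-(a+\delta a^2)\bigr)\approx(a'-a)+\delta(a'-a)^2$$
for integers $a,a'$ and small $\delta$. In a sum of such terms the integer parts may cancel, but the squares cannot. We use one cost criterion to enforce this for each digit of the history.

**Lemma 6** *Let $r,n\ge2$ be integers, and let $1=E_0<E_1<\dots<E_{r-2}=Q$ be integers with*
$$E_k\le2E_{k-1},\qquad 2E_k-E_{k-1}\le Q+1\qquad(1\le k\le r-2).\tag{8}$$
*If $\varepsilon\le10^{-4r}n^{-(5Q-1)}$, then $M_r(\varepsilon)>\frac12n^{2Q-1}$.*

**Proof** Put $E_{r-1}=2Q$. For $1\le k\le r-1$ let
$$n_k=n^{E_k-E_{k-1}},\qquad s=\prod_kn_k=n^{2Q-1},\qquad\delta_k=\frac{100^{-k}}{s\,n^{E_k}}.$$
The inequality $E_k\le2E_{k-1}$ also holds for $k=r-1$, and $\delta_ln_l=\delta_{l-1}/100$ for $l\ge2$. Hence
$$\delta_kn_k^2\le\frac1{100s},\qquad\sum_{l>k}\delta_ln_l\le\frac{\delta_k}{99}.\tag{9}$$

Index the $s$ histories by digit strings $i=(i_1,\dots,i_{r-1})$ with $0\le i_k<n_k$. Define
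$$u_k(i)=\prod_{l\le k}(1-2\delta_li_l),\qquad w_i=u_{r-1}(i),\qquad y_i^k=\frac{i_k+\delta_ki_k^2}{2n_k\,u_{k-1}(i)},$$
with $u_0=1$. By (9), $u_k(i)\in[0.9,1]$ and $y_i^k\in[0,1]$.

Let $f$ be a map whose image has at most $s/2$ elements. Let $k$ be the first position in which $f$ changes a digit of some string. For a string $i$, write $a=i_k$ and $h_i=f(i)_k-i_k$. Since $u_{k-1}(f(i))=u_{k-1}(i)$,
$$2n_kw_i\bigl(y^k_{f(i)}-y^k_i\bigr)=h_i\,(1-2\delta_ka-\beta)\bigl(1+\delta_k(2a+h_i)\bigr),$$
where $0\le\beta\le2\delta_k/99$ accounts for the later digits. The right side equals $h_i+\delta_kh_i^2-h_i\rho$, where by (9)
$$0\le\rho=\beta+\delta_k(2a+h_i)(2\delta_ka+\beta)\le\delta_k/2 .$$

The sum over $i$ is therefore an integer plus a number between $\frac12\delta_k\sum h_i^2$ and $\frac32\delta_k\sum h_i^2$. The latter bound is less than $1/2$ by (9). Consequently
$$\Bigl|\sum_iw_i\bigl(y^k_{f(i)}-y^k_i\bigr)\Bigr|\ge\frac{\delta_k}{4n_k}\sum_ih_i^2 .$$

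If $k<r-1$, then $\sum h_i^2\ge1$, and (8) gives $\delta_k/n_k\ge100^{-r}n^{-3Q}$. If $k=r-1$, then $\sum h_i^2\ge s/2$, because $f$ fixes at most $s/2$ strings. In this case $s\delta_k/n_k\ge100^{-r}n^{-3Q}$. Dividing by $\sum w_i\le s$, we obtain in both cases
$$|Y_f-Y_{\rm id}|\ge\tfrac18\,100^{-r}\,n^{-(5Q-1)}.\tag{10}$$

Now suppose that $\lambda(f)\le(1+\varepsilon)\lambda({\rm id})$. Each coordinate of $Y_f-Y_{\rm id}$ is then at most $\varepsilon$. Expected travel times are at most $4s$, so the first criterion gives $\bar Y_f-\bar Y_{\rm id}\ge-4\varepsilon$. Together these imply $|Y_f-Y_{\rm id}|\le5r\varepsilon$. This contradicts (10), since $40r<100^r$. ■

**Proof of Theorem 2** Adding a zero criterion shows that $M_r(\varepsilon)$ is nondecreasing in $r$.

The sequence $E_k=k+1$ satisfies (8) with $Q=r-1$. For any positive integer $Q\le2^j$ we may instead take
$$E_k=\min\bigl\{2E_{k-1},\ \lfloor(Q+1+E_{k-1})/2\rfloor\bigr\}$$
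until $Q$ is reached. Each step either doubles $E_{k-1}$ or replaces $Q-E_{k-1}$ by $\lfloor(Q-E_{k-1})/2\rfloor$. So there are at most $2j$ steps, and $2j+2$ criteria suffice for this $Q$.

For (a), take $Q=Q_r$, and let $n$ be the largest integer with $\varepsilon\le10^{-4r}n^{-(5Q-1)}$. For small $\varepsilon$ we have $n\ge2$, and Lemma 6 gives $M_r(\varepsilon)\ge c_r\varepsilon^{-\theta_r}$. Decreasing $c_r$ covers the remaining values of $\varepsilon$.

For (b), take $n=2$, $j=\lceil\log\log(2/\varepsilon)\rceil$ and $r_0=2j+2\le r$. Let $Q$ be the largest integer with $\varepsilon\le10^{-4r_0}2^{-(5Q-1)}$. Then $Q\le2^j$. We have $M_r(\varepsilon)\ge2^{2Q-2}$, by Lemma 6 if $Q\ge1$ and trivially otherwise. Maximality of $Q$ gives $2^{5Q+4}>10^{-4r_0}/\varepsilon$. Since $10^{4r_0}=(\log(2/\varepsilon))^{O(1)}$, the bound follows. ■
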